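\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\EE}{\mathbb E}
\newcommand{\E}{\mathrm E}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\bJ}{\mathbf J}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Equidistributed starting points for Newton's method: sampling the real zeros of Kostlan systems of comparable degrees, with an application to cone inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ independent real Kostlan polynomials on the $n$-sphere, with degrees at least two and within a fixed ratio of each other. For every fixed $\delta>0$ and all large $n$, a randomized algorithm computes, in polynomial time, a starting point whose Newton limit is nearly uniform among all real zeros. More precisely, with probability at least $1-\delta$ over the system, the error in total variation is at most $\delta$. The exponent of the running time depends on $\delta$ and on the ratio of the degrees. As a consequence, with high probability, all but a vanishing fraction of the real zeros can be listed using $\mathcal D^{1/2+o(1)}$ evaluations, where $\mathcal D$ is the B\'ezout number. We also sample the solutions of cone inclusions made of such equations and of arbitrary conic constraints that hold on a fixed fraction of the zero set. The main tool is a weak Poincar\'e inequality for simulated annealing, obtained from regularized Newton steps.
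\end{abstract}

\section{Introduction}\label{sec:int}
Systems of equations and inequalities are instances of the inclusion problem
\begin{equation}\label{eq:inc}
F(x)\in C,
\end{equation}
where $C$ is a closed convex cone. Robinson \cite{R72} extended Newton's method to \eqref{eq:inc}. Ferreira \cite{F14} gave a robust semi-local analysis of this extension under a majorant condition, which contains the conditions of Kantorovich and of Smale \cite{S86}; see also \cite{FS15,LN12}. These theorems assume that a point passing a certain test is available. They do not say how to find such a point, or which of the solutions can be reached efficiently. The second question matters when $C=\{0\}\times C_0$ and the equations alone have finitely many solutions. The remaining constraints then select among these solutions, and a method that reaches only an exceptional family of zeros may miss all the feasible ones.

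For polynomial equations, the average cost of finding a starting point is the subject of Smale's 17th problem \cite{S98}. Its complex version was solved in \cite{BP09,BC11,La17}, and Beltr\'an and Pardo \cite{BP11} proved that their homotopy is equidistributed among the complex zeros. Smale also raised the real version, to which those methods do not apply. Montanari and Subag \cite{MS24} find one real zero on the $n$-sphere, with high probability and in time polynomial in the input size, in two cases: for $n-O(\sqrt{n\log n})$ equations of moderate degree, and for $n$ equations when the largest degree is at least $(n+1)^2$. See \cite{MS23,MS26,Su26} for related work. Grid methods \cite{CKMW08} find all real zeros at a cost exponential in $n$.

In this paper we prove a real counterpart of the equidistribution theorem. For square Kostlan systems of comparable degrees, and for any fixed accuracy, we sample the uniform distribution on the real zeros in polynomial time. Every output point satisfies Smale's condition, outside an event of small probability. We know of no earlier polynomial-time sampler of the real zeros for any fixed degree, including two. The number of real zeros is about $2\sqrt{\mathcal D}$, where $\mathcal D$ is the number of complex zeros \cite{SS93}. Our result implies that almost all of them can be listed with $\mathcal D^{1/2+o(1)}$ evaluations, whereas following all the complex zeros takes $\mathcal D$ paths.

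The algorithm is simulated annealing on all but $k$ of the equations, with a determinant weight, followed by rejection and Newton's method. We do not prove that its Markov chains mix. It suffices to show that the logarithmic derivative of the annealing weight is almost the divergence of a vector field. Two regularized Newton steps give a first approximation of this field. The error that they leave oscillates rapidly as a function of the Jacobian. We cancel it by moving in the near-kernel of the Jacobian, in directions chosen from the second derivative. All estimates are made at a single point, under an explicit probability law.

Several ingredients come from earlier work. Weak Poincar\'e inequalities were used to analyze annealing in \cite{HMRW}. Second derivatives restricted to the kernel of the Jacobian drive the Hessian descent of \cite{MS23,MS24}. Correctors built from creation and annihilation operators are familiar in homogenization \cite{KLO}. Planting and the loop equation of Lemma~\ref{l:mom} are standard devices in the study of random constraint problems and random matrices.

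Section~\ref{sec:not} fixes notation and quotes the results that we use. Section~\ref{sec:main} states the algorithm and the main theorem. The weak Poincar\'e inequality is proved in Sections~\ref{sec:pre}--\ref{sec:rel}, and the theorem in Section~\ref{sec:conv}. Section~\ref{sec:app} treats enumeration and cone inclusions, and Section~\ref{sec:fin} discusses what remains open.

\subsection{Notation and auxiliary results}\label{sec:not}
Let $\Sp$ be the unit sphere of $\R^{n+1}$, let $\sigma$ be its uniform probability measure, and let $e_0,\dots,e_n$ be the standard basis. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and for the total variation norm of a signed measure. For probability measures, $\TV(\nu,\nu')=|\nu-\nu'|/2$. If $\nu$ is a probability measure and $\pi\ne0$ is a finite positive measure, then
\begin{equation}\label{eq:norm}
\TV(\nu,\pi/|\pi|)\le|\nu-\pi|.
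\end{equation}

A \emph{Kostlan system} $F=(F_1,\dots,F_n)$ of degrees $d_1,\dots,d_n$ is given by
\begin{equation}\label{eq:kos}
F_i(x_0,y)=\sum_{p=0}^{d_i}\binom{d_i}{p}^{1/2}x_0^{d_i-p}\,\langle T_i^p,y^{\otimes p}\rangle,\qquad (x_0,y)\in\R\times\R^n,
\end{equation}
where the $T_i^p$ are independent standard Gaussian vectors in the spaces of symmetric $p$-tensors on $\R^n$. Equivalently, the covariance of $F_i$ is $\langle x,x'\rangle^{d_i}$, so the law of $F$ is orthogonally invariant. Expectation under this law is denoted by $\E$. Put
$$
d=\max_i d_i,\qquad \mathcal D=d_1\cdots d_n,\qquad S=nd,\qquad \mathcal Z=\{z\in\Sp:F(z)=0\}.
$$
We fix $\kappa\ge1$ and assume throughout that the degrees are \emph{comparable}:
\begin{equation}\label{eq:deg}
d_i\ge2,\qquad d\le\kappa d_i,\qquad i=1,\dots,n.
\end{equation}
The constants implied by $\lesssim$ depend only on $\kappa$, unless stated otherwise, and $n$ is assumed large.

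For $x\in\Sp$, let $F_x:x^\perp\to\R^n$ be the map $F_x(u)=F(x+u)$. If $F_x'(0)$ is invertible, define
$$
b(x)=|F_x'(0)^{-1}F(x)|,\qquad \gamma(x)=\sup_{p\ge2}\big\|F_x'(0)^{-1}F_x^{(p)}(0)/p!\big\|_{\mathrm{op}}^{1/(p-1)}.
$$
\begin{proposition}\label{p:smale}
There is a universal constant $\alpha_0>0$ with the following property. If $b(x)\gamma(x)<\alpha_0$, then Newton's sequence for $F_x$ with $u_0=0$ converges to a zero $u_*$, and
$$
|u_*|\le2b(x),\qquad |u_i-u_*|\le2^{1-2^i}|u_*|,\qquad i=0,1,\dots.
$$
\end{proposition}
\begin{proof}
See \cite{S86} and Chapter 8 of \cite{BCSS}. The version for cones is in \cite{F14}.
\end{proof}
In this case we say that $x$ satisfies \emph{Smale's condition}, and we call $z(x)=(x+u_*)/|x+u_*|\in\mathcal Z$ its \emph{Newton limit}.

\begin{proposition}\label{p:count}
We have $\E\,\#\mathcal Z=2\sqrt{\mathcal D}$. Moreover, there is a sequence $\varsigma_n\to0$, independent of the degrees $d_i\ge2$, such that $\E\,\big|\#\mathcal Z/(2\sqrt{\mathcal D})-1\big|\le\varsigma_n$.
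\end{proposition}
\begin{proof}
The mean is computed in \cite{SS93}. Subag \cite{Su23}, extending \cite{W05}, proved that the variance of $\#\mathcal Z/\E\,\#\mathcal Z$ tends to zero uniformly in the degrees.
\end{proof}

\begin{lemma}\label{l:good}
The event $\mathcal G=\{\max_i\max_\Sp|F_i|\le S\}$ has probability at least $1-1/n$. The same is true if the $T_i^0$ are multiplied by a number in $(0,1]$. On $\mathcal G$ we have $\|F_i^{(p)}(x)\|_{\mathrm{op}}\le d_i^pS$ for all $|x|\le1$.
\end{lemma}
\begin{proof}
A symmetric multilinear form on a Euclidean space has the same norm as its polynomial \cite{Ba38}. Hence $\|F_i^{(p)}(x)\|_{\mathrm{op}}\le d_i^p\max_\Sp|F_i|$ for $|x|\le1$. In particular, $\max_\Sp|F_i|$ is at most twice the maximum over a $1/(2d)$-net, which can be chosen with at most $(5d)^{n+1}$ points. Each value of $F_i$ on $\Sp$ is a centered Gaussian of variance at most one. So $\mathcal G$ fails with probability at most $2n(5d)^{n+1}e^{-S^2/8}\le1/n$.
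\end{proof}

\section{Equidistributed starting points for Newton's method}\label{sec:main}
We compute with real numbers. Arithmetic operations, comparisons, square roots, exponentials, logarithms and draws of uniform or Gaussian random numbers have unit cost.

Fix an integer $5\le k\le n/2$ and let $m=n-k$. Write $F=(F^\flat,G)$, where $F^\flat$ consists of the first $m$ polynomials. Let $\bJ(x)=\diag(d_i^{-1/2})F_x'(0)$, let $J(x)$ consist of its first $m$ rows, and let $W(x)=J(x)J(x)^T$. For $\lambda>0$ define
\begin{equation}\label{eq:mu}
\bar N(\lambda)=k+\frac{m}{1+\lambda},\qquad \mu(\lambda)=\frac{\bar N(\lambda)}{\lambda}=\frac{n+k\lambda}{\lambda(1+\lambda)}.
\end{equation}
With each $\eps\in(0,1]$ we associate the parameters
$$
\beta=\eps^{-2}-1,\qquad \ell=n\eps,\qquad \hat\lambda=n\ell^{-17/12},\qquad \hat\mu=\mu(\hat\lambda)
$$
and the \emph{annealing weight}
\begin{equation}\label{eq:rho}
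\rho_\eps(x)=c_\eps^{-1}\eps^{-m}e^{-\beta|F^\flat(x)|^2/2}\det(W(x)+\hat\mu I)^{1/2},\qquad c_\eps=\E\det(W(e_0)+\hat\mu I)^{1/2}.
\end{equation}
Thus $\E\rho_\eps(x)=1$. Let $\eta=S^{-26}$. A \emph{Metropolis step} for $\rho_\eps$ at $x$ draws $u$ uniformly from the unit ball of $x^\perp$ and moves to $x'=(x+\eta u)/|x+\eta u|$ with probability $\frac12\min\{1,\rho_\eps(x')/\rho_\eps(x)\}$. The constant $c_\eps$ is not needed for this.

\medskip
\noindent\textbf{Algorithm.} Repeat the following trial independently, at most $S^{13k}$ times, and return the first accepted point.
\begin{enumerate}
\item Draw $x$ from $\sigma$.
\item For $i=1,\dots,S^4$, apply to $x$ a total of $S^{64}$ Metropolis steps for $\rho_{\eps_i}$, where $\eps_i=S^{-10i/S^4}$.
\item Let $\beta$ and $\hat\mu$ correspond to $\eps_*=S^{-10}$. Reject $x$ unless
\begin{equation}\label{eq:test}
|F(x)|\le n\eps_*,\qquad |\bJ(x)^{-1}|\le n^3.
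\end{equation}
If \eqref{eq:test} holds, accept $x$ with probability
$$
\min\Big\{1,\;S^{-2k}e^{-\beta|G(x)|^2/2}\frac{|\det\bJ(x)|}{\det(W(x)+\hat\mu I)^{1/2}}\Big\}.
$$
\end{enumerate}
The \emph{outcome} is $z(x)$ if the algorithm returns a point $x$ satisfying Smale's condition, and ``failure'' otherwise. Let $\Delta(F)$ be the total variation distance between the law of the outcome given $F$ and the uniform law on $\mathcal Z$. We set $\Delta(F)=1$ if $\mathcal Z$ is empty or infinite.

\begin{theorem}\label{th:main}
There are an absolute constant $c$, and constants $c_\kappa$ and $n_\kappa$ depending only on $\kappa$, with the following property. Let $n\ge n_\kappa$, let $5\le k\le n/2$, and let $F$ be a Kostlan system of $n$ equations satisfying \eqref{eq:deg}. Then the algorithm uses at most $(nd)^{ck}$ operations and evaluations of $F$ and $F'$, and
$$
\E\,\Delta(F)\le c_\kappa k^{-1/50}+2\varsigma_n.
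$$
In particular, for every $\delta>0$ there is $k=k(\kappa,\delta)$ such that, for all sufficiently large $n$, we have $\Delta(F)\le\delta$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
The theorem concerns the law of the outcome for a fixed system. It bounds the error simultaneously for all subsets of $\mathcal Z$, including subsets that depend on $F$. For equal degrees, the constants do not depend on the degree.
\end{remark}

\begin{remark}
The determinant in \eqref{eq:rho} corrects a bias. As $\beta\to\infty$, the weight $e^{-\beta|F|^2/2}$ alone gives a regular zero $z$ a mass proportional to $|\det\bJ(z)|^{-1}$.
\end{remark}

\subsection{Preliminary results}\label{sec:pre}
In Sections~\ref{sec:pre}--\ref{sec:rel} we fix $\eps\in(0,1)$ and consider only $F^\flat$. Let $\EE$ denote expectation under the \emph{planted law}, defined by $\EE f=\E[f\rho_\eps(e_0)]$, and let $\|\cdot\|$ be its $L^2$ norm. Write $T_i^0=\eps\xi_i$ and $J=J(e_0)$, so that $J$ is the $m\times n$ matrix with rows $T_i^1$. Under the planted law, $\xi,J,T^2,T^3,\dots$ are independent, and all except $J$ are standard Gaussian. The density of $J$ is proportional to
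$$
e^{V(J)-|J|^2/2},\qquad V(J)=\tfrac12\log\det(JJ^T+\hat\mu I).
$$
The gradient of $V$ is $\hat M^T$, where $\hat M=J^T(JJ^T+\hat\mu I)^{-1}$. Its Hessian has operator norm at most $2/\hat\mu$, by \eqref{eq:diff} below.

Let $D_\xi$, $D_J=D^1$ and $D^p=(D_i^p)_{i\le m}$ be the gradients with respect to $\xi$, $J$ and $T^p$. Let $\delta_\xi$, $\delta_J=\delta^1$ and $\delta^p$ be their adjoints. For example,
$$
\delta_\xi X=\sum_i\Big(\xi_iX_i-\frac{\partial X_i}{\partial\xi_i}\Big),\qquad
\delta_JB=\langle J-\hat M^T,B\rangle-\sum_{i,a}\frac{\partial B_{ia}}{\partial J_{ia}}.
$$
For a vector or matrix function $\Xi$ with $n$ rows, put $(\dv\Xi)_{il}=\sum_a\partial\Xi_{al}/\partial J_{ia}$.

A function has \emph{type $q$} if it is a polynomial of degree at most $q$ in $\xi,T^2,\dots,T^q$, with coefficients that are square integrable functions of $J$. Unless stated otherwise, the functions denoted by $f,v,B,X$ below have finite type. For each fixed $J$, the Hermite expansion shows that $D_\xi,\delta_\xi$ and $D^p,\delta^p$, $p\ge2$, have $L^2$ norm at most $\sqrt{q+1}$ on functions of type $q$. This also holds for vector-valued functions, and we use it without further comment. Constants may depend on the type, which never exceeds ten in our application. A \emph{test field} is an $\R^n$-valued function $v$ of finite type with $\|D_Jv\|<\infty$.

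For $1\le a\le n$, let $Z_a$ be the derivative along the flow $F^\flat\mapsto F^\flat\circ O_t$, where $O_t$ rotates $e_0$ towards $e_a$ through the angle $t/\sqrt d$. Put
$$
\theta_{i,p}=\sqrt{p\,(d_i-p+1)_+/d},\qquad \Theta=\diag(\theta_{i,1}).
$$
By \eqref{eq:deg}, $\theta_{i,p}\le\sqrt p$ and $\theta_{i,1},\theta_{i,2}\ge\kappa^{-1/2}$. Let $\Sym$ be the orthogonal projection onto symmetric tensors. For a test field $v$ and $p\ge2$ define
$$
(\tr^pv)_i=\theta_{i,p}\sum_a(D_i^pv_a)(e_a,\cdot),\qquad
(\sym^pv)_i=\theta_{i,p}\Sym\sum_ae_a\otimes D_i^{p-1}v_a.
$$

\begin{lemma}\label{l:adj}
Let $\phi$ be a bounded Borel function of $F^\flat$ that is continuously differentiable along these flows, with $Z\phi=(Z_a\phi)_a$ bounded. For every test field $v$ we have $\EE\langle v,Z\phi\rangle=\EE[\phi\,Z^*v]$, where
\begin{equation}\label{eq:adj}
Z^*v=\delta_\xi(\Theta\mathcal Av)+\mathcal Ev-\mathcal Wv
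\end{equation}
and
\begin{align*}
\mathcal Av&=\eps\big(\beta Jv+\dv v+\hat M^Tv\big),\\
\mathcal Ev&=\sum_{p\ge2}\big(\delta^{p-1}\tr^pv-\delta^p\sym^pv\big)-\eps\,\delta_J(\Theta D_\xi v),\\
\mathcal Wv&=\delta^2\big(\theta_{i,2}\Sym(v\otimes\hat Me_i)\big)_{i\le m}.
\end{align*}
Here $D_\xi v$ is the $m\times n$ matrix $(\partial v_a/\partial\xi_i)$.
\end{lemma}
\begin{proof}
Applying $d^{-1/2}(x_0\partial_{x_a}-x_a\partial_{x_0})$ to \eqref{eq:kos} gives
$$
Z_aT_i^p=\theta_{i,p+1}T_i^{p+1}(e_a,\cdot)-\theta_{i,p}\Sym(e_a\otimes T_i^{p-1}).
$$
For smooth, compactly supported $v$, we integrate by parts along these linear flows. The terms that couple $\xi$ and $J$ contribute
\begin{equation}\label{eq:first}
\eps^{-1}\delta_\xi(\Theta Jv)-\eps\,\xi^T\Theta\big(Jv-\hat M^Tv-\dv v\big).
\end{equation}
Multiplication by a standard Gaussian coordinate is the sum of its partial derivative and the adjoint of that derivative. Use this for the factor $\xi^T$, and note that $\eps^{-1}-\eps=\eps\beta$. Then \eqref{eq:first} becomes $\delta_\xi(\Theta\mathcal Av)-\eps\delta_J(\Theta D_\xi v)$.

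The terms that couple $T^{p-1}$ and $T^p$ contribute
$$
\delta^{p-1}\big(\theta_{i,p}T_i^p(v,\cdot)\big)_i-\delta^p\big(\theta_{i,p}\Sym(v\otimes T_i^{p-1})\big)_i.
$$
After the same substitution, the products of two adjoints cancel and leave $\delta^{p-1}\tr^pv-\delta^p\sym^pv$. For $p=2$, multiplication by $J$ has the additional summand $\hat M^T$, which produces $-\mathcal Wv$. The identity extends to test fields by density. Indeed, for fixed $n$ and $\eps$, all the operators involved are continuous from the weighted Sobolev space $H^1$ to $L^1$.
\end{proof}

Let $\mathcal N=\delta_JD_J$, which is self-adjoint and nonnegative, and let $\Upsilon=1+2/\hat\mu$. Let $\Pi$ be the spectral projection of $\mathcal N$ on $[0,\Upsilon/4)$, and let $\EE_J$ denote integration over $J$ alone. We use the norms
$$
\|f\|_{-1}=\|(\Upsilon+\mathcal N)^{-1/2}f\|,\qquad
[f]=\ell^{1/4}\|f\|+\sqrt n\,\|f\|_{-1},\qquad
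\{v\}=\ell^{1/4}\|D_Jv\|+\sqrt n\,\|v\|.
$$
The operators in the variables other than $J$ commute with $\mathcal N$ and $D_J$. Hence they are bounded in these norms on functions of a given type.

\begin{lemma}\label{l:lad}
If $\ell\ge1$, then the following statements hold.
\begin{itemize}
\item[{\bf i)}] $\|\delta_JB\|_{-1}\le\|B\|$, $[\delta_JB]\lesssim\{B\}$ and $[v]+[D_Jv]\lesssim\{v\}$. Consequently,
$$
\Big[\mathcal Ev-\sum_{p\ge2}\delta^{p-1}\tr^pv\Big]\lesssim\{v\},\qquad [\delta^{p-1}X]\lesssim\{X\}\quad(p\ge2).
$$
\item[{\bf ii)}] Every $f$ can be written as $f=\Pi f+\delta_JB$, where $B$ has the same type and $\{B\}\lesssim[f]$.
\item[{\bf iii)}] $\|\Pi f\|\lesssim\ell^{-1/2}[f]$. If $\ell\le n^{2/3}$, then $\|\Pi f\|\lesssim\ell^{-3/4}[f]$. If $\ell>n^{2/3}$, then $\Pi=\EE_J$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:mu}, $1/\hat\mu\le\hat\lambda(1+\hat\lambda)/n$. Therefore
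\begin{equation}\label{eq:ups}
\Upsilon/n\lesssim n^{-1}+\ell^{-17/6}\lesssim\ell^{-1}.
\end{equation}
Regard $B$ as a vector field on $\R^{mn}$. Two integrations by parts give
$$
\|\delta_JB\|^2=\EE\tr\big((D_JB)^2\big)+\EE\big\langle(I-D_J^2V)B,B\big\rangle,
$$
and the last term is at most $\Upsilon\|B\|^2$ in absolute value. It follows that
\begin{equation}\label{eq:boch}
\|\delta_JB\|^2\le\|D_JB\|^2+\Upsilon\|B\|^2,\qquad \|D_J^2u\|^2\le\|\mathcal Nu\|^2+\Upsilon\|D_Ju\|^2.
\end{equation}
The second inequality extends to the domain of $\mathcal N$, because smooth compactly supported functions form a core \cite[Chapter 3]{BGL}. By duality, $\|\delta_JB\|_{-1}\le\|B\|$, and the first inequality in \eqref{eq:boch} gives $\|D_Jv\|_{-1}\le\|v\|$. Together with \eqref{eq:ups}, this proves {\bf i}.

For {\bf ii}, take $B=D_J\mathcal N^{-1}(f-\Pi f)$. On the range of $I-\Pi$ we have $\Upsilon+\mathcal N\le5\mathcal N$ and $\Upsilon\le4\mathcal N$. Hence $\|B\|^2\le5\|f\|_{-1}^2$, and \eqref{eq:boch} gives $\|D_JB\|^2\le5\|f\|^2$.

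The two estimates in {\bf iii} follow from $\|\Pi f\|\lesssim\sqrt\Upsilon\|f\|_{-1}$ and \eqref{eq:ups}. If $\ell>n^{2/3}$, then $\hat\lambda\le n^{1/18}$, so $\hat\mu\ge4$ and $I-D_J^2V\succeq I/2$. By the Bakry--\'Emery criterion \cite[Chapter 4]{BGL}, $\mathcal N$ then has a spectral gap of at least $1/2>\Upsilon/4$.
\end{proof}

\subsection{The regularized Newton operator}\label{sec:reg}
For $\lambda>0$, $\mu=\mu(\lambda)$ and $\bar N=\bar N(\lambda)$, define
\begin{gather*}
R=(J^TJ+\mu I)^{-1},\qquad M=RJ^T,\qquad K=I-JM=\mu(W+\mu I)^{-1},\\
\tau=\tr R,\qquad N=\mu\tau=k+\tr K,\qquad y=N-\bar N=\mu(\tau-\lambda).
\end{gather*}
Thus $M$ is a regularized right inverse of $J$, and $K$ gives the residual left by the corresponding Newton step. A hat indicates that $\lambda=\hat\lambda$. Differentiation gives
\begin{equation}\label{eq:diff}
\begin{gathered}
dM=R\,dJ^TK-M\,dJ\,M,\qquad dR=-R\,dJ^TM^T-M\,dJ\,R,\\
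dK=-K\,dJ\,M-M^TdJ^TK.
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:div}
\dv M=\tau K-M^TM,\qquad \dv R=-\tau M^T-M^TR,\qquad D_J\tau=-2M^TR.
\end{equation}
The singular value decomposition gives $\|R\|_{\mathrm{op}}\le1/\mu$, $\|M\|_{\mathrm{op}}^2\le1/(4\mu)$ and
\begin{equation}\label{eq:bd}
|M|^2\le\tau,\qquad |K|^2\le N-k,\qquad |R|^2\le N/\mu^2,\qquad 0\preceq\tilde M^TM\preceq K/\mu,
\end{equation}
where $\tilde M$ is the matrix $M$ for any value of the parameter. Hence
\begin{equation}\label{eq:bd2}
|D_JM|\le|R||K|+|M|^2\le2\tau,\qquad |D_JR|\le2|R||M|.
\end{equation}
Finally, let $P(N)=N(N-k)+\mu(N-n)$. The choice \eqref{eq:mu} means that $P(N)=y\,(N+n\mu/\bar N)$.

\begin{lemma}\label{l:mom}
The following statements hold.
\begin{itemize}
\item[{\bf i)}] Each moment of $y$ is bounded by a constant depending only on its order.
\item[{\bf ii)}] $\|M\|\lesssim\lambda/\sqrt{1+\lambda}$ and $\|D_JM\|\lesssim\lambda$.
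\item[{\bf iii)}] $\hat P(\hat N)=-\hat\mu\,\delta_J\hat M^T$ and $\|\hat y\|^2\le2\ell^{17/12}/k$.
\item[{\bf iv)}] $\|\tr W^{-1}\|\lesssim n/k$. This holds for any value of $\hat\mu>0$ in the planted law.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\langle J,M^T\rangle=n-N$, formula \eqref{eq:div} gives
$$
-\mu\,\delta_JM^T=P(N)-\mu|M|^2+\mu\langle\hat M,M\rangle.
$$
Both $\mu|M|^2$ and $\mu\langle\hat M,M\rangle$ lie in $[0,\tr K]$, and they cancel when $\lambda=\hat\lambda$. Moreover, $-\mu\langle D_JN,M^T\rangle=2\mu^2\tr(M^TRM)$ lies in $[0,2\tr K]$. Integrating by parts against a smooth function $u(N)$, we obtain
\begin{equation}\label{eq:loop}
\EE[u(N)P(N)]\le\EE\big[(|u(N)|+2|u'(N)|)\tr K\big].
\end{equation}
The term $|u(N)|$ can be omitted when $\lambda=\hat\lambda$. Take $u=y^{2q-1}/N$. Since $N\ge1$, we get
$$
\EE y^{2q}\le3\,\EE|y|^{2q-1}+(4q-2)\,\EE y^{2q-2},
$$
and {\bf i} follows from H\"older's inequality.

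By {\bf i}, $\|\tau\|\lesssim\lambda$. So $\|M\|\lesssim\sqrt\lambda$ and $\|D_JM\|\lesssim\lambda$. Also $\EE\,\delta_JJ=0$ gives $\EE|J|^2\le m(n+1)$, and therefore $\|M\|\le\|J\|/\mu\lesssim\lambda(1+\lambda)$. These bounds imply {\bf ii}.

We have already obtained the identity in {\bf iii}. It gives $\EE\hat P(\hat N)=0$, so $\EE\hat N\le\bar N(\hat\lambda)$ by convexity. Now \eqref{eq:loop} with $u=\hat y$ yields $k\,\EE\hat y^2\le2\,\EE\tr\hat K\le2n/\hat\lambda$.

For {\bf iv}, recall that $(W^{-1})_{ii}$ is the inverse squared distance from the $i$-th row of $J$ to the span of the other rows. Under the Gaussian law, this distance has law $\chi_{k+1}$. It is independent of the other rows and of the projection onto their span. With those fixed, $e^V$ is an increasing function of the distance. Hence $\EE(W^{-1})_{ii}^2\le\E\chi_{k+1}^{-4}=1/((k-1)(k-3))$.
\end{proof}

The next lemma combines two regularized Newton steps, so that their residual is essentially a divergence in $J$. Let $\zeta_i=\tr T_i^2/\sqrt n$; then $\zeta$ is a standard Gaussian vector.

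\begin{lemma}\label{l:newton}
Let $\ell\ge1$. Let $X=Q\xi$ or $X=Q\zeta$, where $Q$ is a constant diagonal matrix with $\|Q\|_{\mathrm{op}}\lesssim1$. Then
$$
\delta_\xi X=Z^*v+f+r,\qquad \{v\}+[f]\lesssim\ell^{2/3},\qquad \EE|r|\lesssim\ell^{-1/24},
$$
where $v$ is a test field and $f$ has type three. If $X=\xi$, then $\EE_Jf=n^{-1/2}\delta_\xi(Q^\circ\zeta)$ for a constant diagonal matrix $Q^\circ$ with $\|Q^\circ\|_{\mathrm{op}}\lesssim1$.
\end{lemma}
\begin{proof}
Put $j=\max\{n\eps^2,\ell^{2/3}\}$ and $\lambda=n/j-1$. Then $0<\lambda\le\beta$ and $\bar N-k\le j\le\bar N$. Primes refer to the parameter $\lambda'<\lambda$ with $\mu(\lambda')=2\mu$. We have $\bar N'\le2\bar N$ and $K\preceq K'\preceq2K$.

Write $\approx$ for equality of matrices up to a term of norm $\lesssim(1+|y|+|y'|)|K|/\bar N$. By \eqref{eq:bd} and Lemma~\ref{l:mom}, such a term has $L^2$ norm $\lesssim j^{-1/2}\le\ell^{-1/3}$. Let $s=\lambda/\beta$ and $s'=\lambda'/\beta$. Since $\mu\beta\ge\bar N$, formulas \eqref{eq:div} and \eqref{eq:bd} give
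\begin{equation}\label{eq:A1}
\beta^{-1}\big(\beta JM+\dv M+\hat M^TM\big)\approx I-(1-s)K.
\end{equation}
The same holds with $M',s',K'$ in place of $M,s,K$.

If $\lambda=\beta$, the residual in \eqref{eq:A1} vanishes, and we set $c_1=c_2=0$ and $H=0$. Otherwise $j=\ell^{2/3}$ and $\lambda\ge n/(2j)\ge1$. In this case define an $m\times m$ matrix $H$ by
$$
H_{il}=-\lambda^{-1}\delta_J(K'e_i\otimes Me_l).
$$
From \eqref{eq:diff} and \eqref{eq:div} we compute
$$
-\lambda H=K'(I-K)-\tau K'K+(\tr K')\,M'^TM+K'(M+M'-\hat M)^TM.
$$
The resolvent identity gives $K'K=2K-K'$ and $K'(I-K)=2\mu M'^TM=2(K'-K)$. Therefore
\begin{equation}\label{eq:A3}
H\approx(2+\omega)K-(1+\omega)K',\qquad \omega=\frac{2\mu+\bar N'-k}{\bar N}\in[0,4].
\end{equation}
In particular, $\|H\|\lesssim\sqrt j$. By Lemma~\ref{l:lad}, $\|H\|_{-1}\le\lambda^{-1}\big\||K'||M|\big\|\lesssim\sqrt{j/\lambda}$. Thus $[H]\lesssim\ell^{2/3}$. Define $c_1$ and $c_2$ by
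$$
(1+c_1)(1-s)=c_2(2+\omega),\qquad c_1(1-s')=c_2(1+\omega).
$$
Since $s'<s<1$, we have $0\le c_1/(1+c_1)\le5/6$. Hence $0\le c_1\le5$ and $0\le c_2\le3$.

In both cases, put
$$
v=\frac1{\eps\beta}\big((1+c_1)M-c_1M'\big)\Theta^{-1}X,\qquad f=c_2\,\delta_\xi(\Theta H\Theta^{-1}X)-\mathcal Ev.
$$
By \eqref{eq:A1} and \eqref{eq:A3}, $\Theta\mathcal Av+c_2\Theta H\Theta^{-1}X$ differs from $X$ by a term of $L^2$ norm $\lesssim\ell^{-1/3}$. So by \eqref{eq:adj}, $r=\delta_\xi X-Z^*v-f$ equals $\mathcal Wv$ up to a term of that size.

As $\lambda\le\beta$, we have $\lambda/\beta\le\eps^2(1+\lambda)$. Lemma~\ref{l:mom} then gives $\sqrt n\,\|v\|\lesssim\ell/\sqrt j$ and $\|D_Jv\|\lesssim\ell/j$, so $\{v\}\lesssim\ell^{2/3}$. The only trace $\tr^pv$ that can be nonzero is $\tr^2v$, for $X=Q\zeta$. Up to bounded row factors, it is the transpose of $((1+c_1)M-c_1M')/(\eps\beta\sqrt n)$, and so it obeys the same bound. Lemma~\ref{l:lad} now gives $[f]\lesssim\ell^{2/3}$. For any test field, conditioning on $J$ and using the Cauchy--Schwarz inequality gives
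\begin{equation}\label{eq:W}
\EE|\mathcal Wv|\lesssim\|\hat M\|\,\|v\|\lesssim\ell^{-17/24}\{v\}.
\end{equation}
This proves the bound on $r$.

Finally, let $X=\xi$. Since $\EE_J\delta_J=0$, we have $\EE_Jf=\delta^2\,\EE_J\sym^2v$. The law of $J$ is invariant under left and right orthogonal transformations. Hence $\EE[\partial M_{al}/\partial J_{ib}]$ vanishes unless $i=l$ and $a=b$, and in that case it equals $\EE\tr(\dv M)/(mn)$. Now $0\le\tr(\dv M)\le\tau\tr K$, and $\EE[\tau\tr K]\lesssim\lambda j\le\eps^2\beta n$. The same bound holds for $M'$. Therefore
$$
\EE_Jf=c_3\sum_i\frac{\theta_{i,2}}{\theta_{i,1}}\,\xi_i\tr T_i^2,\qquad |c_3|\lesssim\frac1n,
$$
which is the last statement.
\end{proof}

\subsection{Relationship between the annealing weight and the nonlinear operator}\label{sec:rel}
The following lemma is the central step. It shows that a divergence with respect to the Jacobian can be reproduced by a motion on the sphere, with a smaller error. Here we use the assumption $d_i\ge2$.

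\begin{lemma}\label{l:steer}
Let $\ell\ge1$ and let $f$ have type $q$. Then
$$
f=\Pi f+Z^*v+f_++r,\qquad \{v\}+[f_+]\lesssim\ell^{-1/4}[f],\qquad \EE|r|\lesssim\ell^{-3/4}[f],
$$
where $v$ is a test field and $f_+$ has type $q+2$.
\end{lemma}
\begin{proof}
Write $f-\Pi f=\delta_JB$ as in Lemma~\ref{l:lad}. Put $j=\max\{n\eps^2,\ell^{1/2}\}$ and $\lambda=n/j-1\le\beta$. Then
\begin{equation}\label{eq:par}
\bar N\ge j\ge\ell^{1/2},\qquad \sqrt\lambda+\sqrt{\hat\lambda}\lesssim\sqrt n\,\ell^{-1/4},\qquad \frac{\eps(\beta-\lambda)}{\sqrt\lambda}\lesssim\sqrt n\,\ell^{-3/4}.
\end{equation}
For the last bound, note that either $\lambda=\beta$ or $\lambda\ge n/(2\sqrt\ell)$.

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to one on $[1/2,2]$ and supported in $[1/4,4]$. Let
$$
\chi=\chi_0(\tau/\lambda),\qquad A=g(\tau)R,\qquad g(\tau)=2\chi/\tau.
$$
Then $\tr A=2\chi$, $|g|\lesssim\lambda^{-1}$ and $|g'|\lesssim\lambda^{-2}$. By \eqref{eq:div}--\eqref{eq:bd2}, the following bounds hold for every $J$:
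\begin{equation}\label{eq:Abd}
\|A\|_{\mathrm{op}}\lesssim j^{-1},\qquad |A|\lesssim j^{-1/2},\qquad |D_JA|\lesssim\sqrt{\lambda/j},\qquad |D_J\chi|\lesssim\sqrt\lambda/j.
\end{equation}
Denote the rows of $B$ by $B_i$, and define
$$
w_b[B]=\delta^2\big(\theta_{i,2}^{-1}\Sym(e_b\otimes B_i)\big)_{i\le m},\qquad v_a=\sum_bA_{ab}\,w_b[B].
$$
For matrix functions $B^1,\dots,B^n$, the sum $\sum_bw_b[B^b]$ is $\delta^2$ applied to a single tensor, of squared norm $\lesssim\sum_b|B^b|^2$. Therefore
\begin{equation}\label{eq:orth}
\EE\Big[\Big|\sum_bw_b[B^b]\Big|^2\;\Big|\;J\Big]\lesssim\sum_b\EE\big[|B^b|^2\;\big|\;J\big].
\end{equation}
By \eqref{eq:orth}, the product rule, \eqref{eq:Abd} and \eqref{eq:par},
\begin{equation}\label{eq:vB}
\{v\}\lesssim j^{-1/2}\big(\{B\}+\ell^{1/4}\sqrt\lambda\,\|B\|\big)\lesssim\ell^{-1/4}\{B\}.
\end{equation}

We now evaluate the three terms of \eqref{eq:adj}. The Gaussian commutation rule gives
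$$
D_i^2w_b[B]=\theta_{i,2}^{-1}\Sym(e_b\otimes B_i)+w_b[D_i^2B],
$$
while $D^p$ commutes with $w_b$ for $p\ge3$. Hence
$$
\tr^2v=\chi B+\tfrac12BA+Y^2,\qquad \tr^pv=Y^p\quad(p\ge3),\qquad
Y_i^p=\theta_{i,p}\sum_bw_b\Big[\sum_aA_{ab}(D_i^pB)(e_a,\cdot)\Big].
$$
In the last formula, $e_a$ is inserted in an index of the derivative, and $w_b$ acts on the indices of $B$. Apply \eqref{eq:orth} and then the Cauchy--Schwarz inequality in $a$, using $\sum_a|(D^pB)(e_a,\cdot)|^2=|D^pB|^2$. This bounds $\{Y^p\}$ by the middle expression in \eqref{eq:vB}. The same bound holds for $\{BA\}$. By Lemma~\ref{l:lad},
$$
f_+:=\delta_J(\chi B)-\mathcal Ev\qquad\text{satisfies}\qquad[f_+]\lesssim\ell^{-1/4}\{B\}.
$$
The required decomposition holds with
$$
r=\delta_J((1-\chi)B)+\mathcal Wv-\delta_\xi(\Theta\mathcal Av).
$$

The first term of $r$ equals $(1-\chi)(f-\Pi f)+\langle D_J\chi,B\rangle$. The event $\chi\ne1$ implies $|y|\ge\bar N/2$, so it has probability $\lesssim j^{-2}$. The $L^1$ norm of the first term is therefore $\lesssim j^{-1}(\|f\|+\sqrt\lambda\|B\|)\lesssim\ell^{-3/4}[f]$. By \eqref{eq:W} and \eqref{eq:vB}, the second term has $L^1$ norm $\lesssim\ell^{-23/24}[f]$.

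For the third term, \eqref{eq:div} and $JR=M^T$ give
$$
(\mathcal Av)_i=\eps\sum_b\Xi_{ib}\,w_b[B]+\eps\sum_bw_b\Big[\sum_aA_{ab}\frac{\partial B}{\partial J_{ia}}\Big],
$$
where
$$
\Xi=g(\tau)\big((\beta-\tau)M^T+(\hat M-M)^TR\big)-2g'(\tau)M^TR^2.
$$
Since $|\tau-\lambda|/\lambda=|y|/\bar N$, we have $\|\Xi\|\lesssim(\beta-\lambda)/\sqrt\lambda+(\sqrt\lambda+\sqrt{\hat\lambda})/j$. Condition on $J$, and use \eqref{eq:orth} and then the Cauchy--Schwarz inequality. With \eqref{eq:Abd} and \eqref{eq:par}, this gives
$$
\EE|\delta_\xi(\Theta\mathcal Av)|\lesssim\eps\|\Xi\|\,\|B\|+j^{-1}\|D_JB\|\lesssim\ell^{-3/4}\{B\}.
$$
Since $\{B\}\lesssim[f]$, the proof is complete.
\end{proof}

Write $\eps=e^{-t}$ and $h(x)=-\partial_t\log\rho_\eps(x)$. At $x=e_0$, \eqref{eq:rho} gives
\begin{equation}\label{eq:h}
h=|\xi|^2-m+\vartheta\,(\hat y-\EE\hat y),\qquad \vartheta=-\tfrac12\partial_t\log\hat\mu.
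\end{equation}
By \eqref{eq:mu}, $\vartheta$ and $\partial_t\vartheta$ are bounded by absolute constants. We can now prove the weak Poincar\'e inequality.

\begin{proposition}\label{p:wpi}
Let $\phi$ be as in Lemma~\ref{l:adj}, with $|\phi|\le1$. Then
$$
|\EE[h\phi]|\lesssim\Psi(\ell)+n\|Z\phi\|,\qquad
\Psi(\ell)=\begin{cases}\ell^{-1/24},&\ell\ge k^{12/25},\\(\ell+\sqrt\ell)/\sqrt k,&\ell<k^{12/25}.\end{cases}
$$
\end{proposition}
\begin{proof}
Call a function \emph{negligible} if it equals $Z^*v+r$ for a test field with $\|v\|\lesssim n$ and a remainder with $\EE|r|\lesssim\Psi(\ell)$. By Lemma~\ref{l:adj}, it suffices to show that $h$ is negligible.

Assume first that $\ell\ge k^{12/25}$. We have $\hat P(\hat N)=\hat y^2+p_1\hat y$, where $p_1=2\bar N(\hat\lambda)-k+\hat\mu\ge\hat\mu(1+\hat\lambda)$. By Lemma~\ref{l:mom},
$$
\hat y=\hat f-\hat y^2/p_1,\qquad \hat f=-(\hat\mu/p_1)\,\delta_J\hat M^T.
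$$
Here $1/p_1\le\hat\lambda/n\le1/\ell$, so $\hat y^2/p_1$ and $\EE\hat y$ are negligible. Also $\|\hat f\|\lesssim1$ and $\|\hat f\|_{-1}\lesssim\hat\lambda^{-1/2}$. Thus $[\hat f]\lesssim\ell^{17/24}$, and $\EE_J\hat f=0$.

Apply Lemma~\ref{l:newton} to $|\xi|^2-m=\delta_\xi\xi$, and let $f$ be the resulting function. Up to a negligible function, $h$ equals $f_1=f+\vartheta\hat f$, and $[f_1]\lesssim\ell^{17/24}$. Apply Lemma~\ref{l:steer} twice, with $f_2=(f_1)_+$ and $f_3=(f_2)_+$. The two remainders have $L^1$ norm $\lesssim\ell^{-3/4}\ell^{17/24}=\ell^{-1/24}$. So, up to a negligible function, $h$ equals
$$
\Pi f_1+\Pi f_2+f_3,\qquad\text{where}\qquad [f_2]\lesssim\ell^{11/24},\quad [f_3]\lesssim\ell^{5/24}.
$$
Now $\|f_3\|\le\ell^{-1/4}[f_3]\lesssim\ell^{-1/24}$ and $\|\Pi f_2\|\lesssim\ell^{-1/2}[f_2]\lesssim\ell^{-1/24}$. If $\ell\le n^{2/3}$, Lemma~\ref{l:lad} also gives $\|\Pi f_1\|\lesssim\ell^{-1/24}$. Otherwise,
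$$
\Pi f_1=\EE_Jf=n^{-1/2}\delta_\xi(Q^\circ\zeta).
$$
A second application of Lemma~\ref{l:newton} shows that this function is negligible, because $n^{-1/2}\ell^{-1/4}\ell^{2/3}\le\ell^{-1/12}$.

Assume now that $\ell<k^{12/25}$, so that $\eps\le k^{-1/2}$. By item {\bf iii} of Lemma~\ref{l:mom}, the last term of \eqref{eq:h} is negligible. For $|\xi|^2-m$ we use the least-norm Newton step
$$
v=\eps J^+\Theta^{-1}\xi,\qquad J^+=J^TW^{-1}.
$$
Let $\mu\downarrow0$ in \eqref{eq:div} and \eqref{eq:bd2}. Throughout this limit, $|M|^2$ and $|D_JM|$ are dominated by $2\sqrt n\,\tr W^{-1}$, which is square integrable. Hence $v$ is a test field, and
$$
|J^+|^2=\tr W^{-1},\qquad \dv J^+=(k-1)W^{-1},\qquad |D_JJ^+|\le(\sqrt k+1)\tr W^{-1}.
$$
By \eqref{eq:first},
$$
Z^*v=|\xi|^2-m-\eps^2\xi^T\Theta\big(I-(W+\hat\mu I)^{-1}-(k-1)W^{-1}\big)\Theta^{-1}\xi-\delta^2\sym^2v-\mathcal Wv.
$$
We bound the last three terms in $L^1$, using item {\bf iv} of Lemma~\ref{l:mom}. The quadratic form is bounded through the trace norm of its matrix, which gives $\eps^2(n+k\,\EE\tr W^{-1})\lesssim\eps\ell$. The next term is $\lesssim\eps\sqrt k\,\EE\tr W^{-1}\lesssim\ell/\sqrt k$. The last is $\lesssim\ell/k$, since $|\hat M|\le|J^+|$. Thus $h$ is negligible in this case too.
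\end{proof}

\subsection{Convergence}\label{sec:conv}
We first analyze steps 1 and 2 of a trial. Let $\nu$ be the law of $x$ after step 2, given $F^\flat$. Let $\mathcal G^\flat\supseteq\mathcal G$ be the event of Lemma~\ref{l:good} for the first $m$ polynomials.

\begin{proposition}\label{p:ann}
We have $\E\big[1_{\mathcal G^\flat}\,|\nu-\rho_{\eps_*}\sigma|\big]\lesssim k^{-1/50}$.
\end{proposition}
\begin{proof}
Fix $\eps\in[\eps_*,1)$ and write $\rho=\rho_\eps$. Let $\mathcal P$ be the Metropolis operator and let $L=S^{64}$. We claim that
\begin{equation}\label{eq:decay}
\E\Big[1_{\mathcal G^\flat}\int|\mathcal P^Lh|\,\rho\,d\sigma\Big]\lesssim\Psi(\ell)+S^{-2}.
\end{equation}
The entries of $W(x)$ are $(\langle\nabla F_i,\nabla F_l\rangle-d_id_lF_iF_l)/\sqrt{d_id_l}$, and $\hat\mu\ge1/\hat\lambda\ge\eps^2$. On $\mathcal G^\flat$, Lemma~\ref{l:good} therefore shows that $\log\rho$ has Lipschitz constant $\lesssim S^5\eps^{-2}\le S^{25}$. So $\rho$ changes by a bounded factor over distance $\eta$.

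The proposal density $\mathsf q(x,x')$ with respect to $\sigma$ depends only on the angle $\alpha$ between $x$ and $x'$. It is proportional to $(\cos\alpha)^{-n-1}$ on $\alpha\le\arctan\eta$. Thus $\mathcal P$ is self-adjoint on $L^2(\rho\sigma)$, with spectrum in $[0,1]$. Put
$$
\psi=1_{\mathcal G^\flat}\,\mathcal P^L\operatorname{sign}(\mathcal P^Lh).
$$
The left side of \eqref{eq:decay} equals $\E\int h\psi\rho\,d\sigma$. Since $(1-s)s^{2L}\le1/L$ on $[0,1]$, the Dirichlet form of $\psi$ is at most $L^{-1}\int\rho\,d\sigma$. Consequently,
$$
\E\iint\mathsf q(x,x')\,(\psi(x)-\psi(x'))^2\rho(x)\,d\sigma(x')\,d\sigma(x)\lesssim1/L.
$$
Let $\tilde{\mathsf q}$ be the probability kernel proportional to $\mathsf q\,(1-\eta^{-2}\tan^2\alpha)^2$. The mean of $(1-|u|^2)^2$ over the unit ball of $\R^n$ is $8/((n+2)(n+4))$. Hence $\tilde{\mathsf q}$ is $C^1$ and $\tilde{\mathsf q}+\eta|\nabla_x\tilde{\mathsf q}|\lesssim n^3\mathsf q$. The function $\phi(x)=\int\tilde{\mathsf q}(x,x')\psi(x')\,d\sigma(x')$ then satisfies $|\phi|\le1$ and
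$$
\E\int\big(|\phi-\psi|^2+\eta^2|\nabla\phi|^2\big)\rho\,d\sigma\lesssim n^6/L.
$$
All these functions are invariant under simultaneous rotation of $F^\flat$ and $x$. So $\E\int(\cdot)\rho\,d\sigma$ equals the planted expectation of the value at $e_0$, and there $|Z\phi|\le|\nabla\phi|$. Since $\|h\|\lesssim n$, Proposition~\ref{p:wpi} bounds the left side of \eqref{eq:decay} by a constant times $\Psi(\ell)+n^4\eta^{-1}L^{-1/2}$. This proves the claim.

Let $\nu_i$ be the law after stage $i$, and let $\pi_i=\rho_{\eps_i}\sigma$, with $\eps_0=1$. The step in $t$ is $\mathsf s=10S^{-4}\log S$. The kernel $\mathcal P_i$ of stage $i$ preserves $\pi_i$ and contracts total variation, so
$$
|\nu_i-\pi_i|\le|\nu_{i-1}-\pi_{i-1}|+|(\pi_{i-1}-\pi_i)\mathcal P_i^L|.
$$
By \eqref{eq:h} and $0\le\hat N\le n$, we have $\E\int|\partial_t^2\rho_\eps|\,d\sigma\lesssim n^2$. Hence $\pi_{i-1}-\pi_i$ equals $\mathsf s\,h\pi_i$ up to a measure of expected norm $\lesssim n^2\mathsf s^2$. Summing over $i$ and using \eqref{eq:decay}, we obtain
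$$
\E\big[1_{\mathcal G^\flat}|\nu-\rho_{\eps_*}\sigma|\big]\lesssim\E|\rho_1(e_0)-1|+\mathsf s\sum_i\Psi(n\eps_i)+\frac1n.
$$
The sum consists of geometric series whose largest terms occur near $\ell=k^{12/25}$. It contributes $\lesssim k^{-1/50}$.

Finally, for $\eps=1$ we have $\hat\lambda=n^{-5/12}$, so $|D_JV|^2\le n/\hat\mu\le2n^{-5/12}$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\rho_1(e_0)\le2n^{-5/12}\,\E\rho_1(e_0)^2$. Therefore $\E|\rho_1(e_0)-1|\lesssim n^{-5/24}\le k^{-1/50}$.
\end{proof}

The next lemma links the test in step 3 with the semi-local theory.

\begin{lemma}\label{l:test}
On $\mathcal G$, every point satisfying \eqref{eq:test} satisfies Smale's condition. For $z\in\mathcal Z$, let $U_z$ be the set of these points with Newton limit $z$. Then $F$ is injective on $U_z$.
\end{lemma}
\begin{proof}
By \eqref{eq:test}, $\|F_x'(0)^{-1}\|_{\mathrm{op}}\le n^3$ and $b(x)\le n^4S^{-10}$. By Lemma~\ref{l:good}, $\gamma(x)\le S^5$. Thus $b(x)\gamma(x)\le1/S<\alpha_0$.

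If $x\ne x'$ belong to $U_z$, then $|x-x'|\le4n^4S^{-10}$ by Proposition~\ref{p:smale}. On the unit ball, $F'$ and $F''$ have operator norm at most $S^3$. Also $\langle x,x'-x\rangle=-|x'-x|^2/2$. Taylor's formula gives
$$
|F(x')-F(x)|\ge\tfrac12n^{-3}|x'-x|-S^3|x'-x|^2>0.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The bound on the cost follows from the description of the algorithm. Let $\beta$, $\hat\mu$ and $\rho$ correspond to $\eps_*$. Let $U$ be the set defined by \eqref{eq:test}, let $a_n=\E|\det\bJ(e_0)|=\prod_{i\le n}\E\chi_i$, and put
$$
\Omega(x)=1_U(x)\,\eps_*^{-k}e^{-\beta|G(x)|^2/2}\,\frac{c_{\eps_*}|\det\bJ(x)|}{a_n\det(W(x)+\hat\mu I)^{1/2}}.
$$

We begin with two properties of $\Omega$. By item {\bf iv} of Lemma~\ref{l:mom}, the logarithmic derivative of $\mu\mapsto\E\det(W+\mu I)^{1/2}$ is $\lesssim n$. Since $\hat\mu\le(n\eps_*)^{17/12}\le n^{-9}$, it follows that $c_{\eps_*}\le2\,\E\det W^{1/2}$. Moreover, $|\det\bJ|=\det W^{1/2}\,|\det\Gamma|$, where $\Gamma$ is the restriction of the last $k$ rows of $\bJ$ to $\ker J$. For fixed $x$ and $F^\flat$, the matrix $\Gamma$ is a standard Gaussian $k\times k$ matrix independent of $G(x)$. Hence
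\begin{equation}\label{eq:Om}
\E[\Omega(x)\mid F^\flat]\le2.
\end{equation}
On $\mathcal G$ we have $|\det\Gamma|\le S^{2k}$. So the acceptance probability in step 3 equals $c_*\Omega(x)$, where
\begin{equation}\label{eq:acc}
c_*=S^{-12k}a_n/c_{\eps_*}\ge\tfrac12S^{-12k}\,\E|\det\Gamma|\ge\tfrac13S^{-12k}.
\end{equation}

Next consider the measure
$$
\pi=\Omega\rho\,\sigma=1_U\,\eps_*^{-n}e^{-\beta|F|^2/2}\,a_n^{-1}|\det\bJ|\,\sigma.
$$
The measure $\nu-\rho\sigma$ depends only on $F^\flat$. Therefore \eqref{eq:Om} and Proposition~\ref{p:ann} give
\begin{equation}\label{eq:one}
\E\big[1_{\mathcal G}|\Omega\nu-\pi|\big]\lesssim k^{-1/50}.
\end{equation}
On $\mathcal G$, apply the area formula on $U_z$, where $F$ is injective by Lemma~\ref{l:test}. The Jacobian of $F$ on the sphere is $\sqrt{\mathcal D}\,|\det\bJ|$, and $a_n\operatorname{vol}(\Sp)=2(2\pi)^{n/2}$. Thus
\begin{equation}\label{eq:each}
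\pi(U_z)\le\frac{(\eps_*^2\beta)^{-n/2}}{2\sqrt{\mathcal D}}\le\frac{1+1/n}{2\sqrt{\mathcal D}},\qquad z\in\mathcal Z.
\end{equation}

We now bound the total mass of $\pi$ from below. Consider the law of $F$ in which $F(e_0)$ is multiplied by $\eps_*$. Under it, the event $\mathcal G\cap\{e_0\in U\}$ fails with probability $\lesssim1/n$. This follows from Lemma~\ref{l:good}, from Markov's inequality for $|F(e_0)|^2$, and from the fact that $|\bJ^{-1}|^2$ is a sum of $n$ variables with law $\chi_1^{-2}$. Since $\E\chi_i\,\E\chi_{i+1}=i$, we also have $\E(\det\bJ)^2/a_n^2=\E\chi_{n+1}/\E\chi_1\le2\sqrt n$. Orthogonal invariance and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mass}
1-\E\big[1_{\mathcal G}|\pi|\big]\lesssim n^{-1/4}.
\end{equation}

Let $\mathfrak c$ be the counting measure of $\mathcal Z$ divided by $2\sqrt{\mathcal D}$, so that $\E|\mathfrak c|=1$. On $\mathcal G$, let $\mathfrak a$ and $\mathfrak b$ be the images of $\Omega\nu$ and $\pi$ under $x\mapsto z(x)$. By \eqref{eq:each}, $\mathfrak b\le(1+1/n)\mathfrak c$. With \eqref{eq:mass}, this gives $\E[1_{\mathcal G}|\mathfrak b-\mathfrak c|]\lesssim n^{-1/4}$. Using \eqref{eq:one}, we conclude that
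\begin{equation}\label{eq:two}
\E\big[1_{\mathcal G}|\mathfrak a-\mathfrak c|\big]\lesssim k^{-1/50}.
\end{equation}

Put $\mathsf e=|\mathfrak a-\mathfrak c|+\big||\mathfrak c|-1\big|$, and suppose that $\mathcal G$ holds and $\mathsf e\le1/2$. Then $\mathcal Z\ne\varnothing$ and $|\mathfrak a|\ge1/2$. By \eqref{eq:acc}, each trial is accepted with probability at least $S^{-12k}/6$. So all trials are rejected with probability at most $e^{-S^k/6}\le1/n$. Given acceptance, the outcome has law $\mathfrak a/|\mathfrak a|$. By \eqref{eq:norm}, this law is within distance $\mathsf e$ of the uniform law $\mathfrak c/|\mathfrak c|$. Hence, almost surely,
$$
\Delta(F)\le1_{\mathcal G^c}+1_{\mathcal G}\,(2\mathsf e+1/n).
$$
The bound on $\E\Delta(F)$ follows from \eqref{eq:two}, Lemma~\ref{l:good} and Proposition~\ref{p:count}. The last statement follows from Markov's inequality.
\end{proof}

\section{Special cases}\label{sec:app}
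We give two consequences of Theorem~\ref{th:main}. Both depend on the distribution of the Newton limit.

\subsection{Computation of almost all real zeros}
\begin{theorem}\label{th:list}
Fix $\kappa$, let $F$ be a Kostlan system of $n$ equations satisfying \eqref{eq:deg}, and let $n\to\infty$. There is a randomized algorithm, using $\mathcal D^{1/2+o(1)}$ operations and evaluations of $F$ and $F'$, which with probability $1-o(1)$ returns a list of points with the following properties. Every point satisfies Smale's condition, and the Newton limits include a fraction $1-o(1)$ of all the real zeros.
\end{theorem}
\begin{proof}
Take $k=\lfloor\sqrt n\rfloor$ and run the algorithm $n\lceil\sqrt{\mathcal D}\rceil$ times. Since $\log\mathcal D\ge n\log\max\{2,d/\kappa\}$, we have $(nd)^{ck}=\mathcal D^{o(1)}$. With probability $1-o(1)$, the event $\mathcal G$ holds, $0<\#\mathcal Z\le3\sqrt{\mathcal D}$ and $\Delta(F)=o(1)$.

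Fix such a system. The zeros that one run reaches with probability less than $1/(2\,\#\mathcal Z)$ form a fraction at most $2\Delta(F)$ of $\mathcal Z$. Every other zero is missed by all the runs with probability at most $e^{-n/6}$. Markov's inequality completes the proof.
\end{proof}

\subsection{Sampling result for cone inclusion problems}
Let $1\le q\le n$, and let $F_1,\dots,F_q$ be independent Kostlan polynomials of comparable degrees. Almost surely, their zero set $\mathcal V\subset\Sp$ is empty or a smooth manifold of dimension $n-q$. Let $\mathfrak v$ be its normalized volume. We consider the inclusion
\begin{equation}\label{eq:cone}
\big(F_1(x),\dots,F_q(x),\Phi(x)\big)\in\{0\}^q\times C_0,\qquad x\in\Sp,
\end{equation}
where $C_0$ is a closed convex cone in a Banach space and $\Phi$ is continuous. Both may depend on $F_1,\dots,F_q$. We reduce to the square case by random slicing, as in \cite{BM20}.

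\begin{theorem}\label{th:cone}
Fix $\kappa\ge1$ and $\delta>0$. For all sufficiently large $n$ and all $1\le q\le n$, append $n-q$ independent Kostlan polynomials of degree $d$, and run the algorithm with a suitable $k=k(\kappa,\delta)$. Then, with probability at least $1-\delta$ over $F_1,\dots,F_q$, the following statements hold.
\begin{itemize}
\item[{\bf i)}] The set $\mathcal V$ is nonempty, and the law of the outcome is within total variation distance $\delta$ of $\mathfrak v$.
\item[{\bf ii)}] For every inclusion \eqref{eq:cone} whose solution set has $\mathfrak v$-measure $s>\delta$, the outcome is a solution with probability at least $s-\delta$. Given this event, its law is within distance $2\delta/s$ of the normalized volume of the solution set.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\mathfrak o$ be the law of the outcome given the enlarged system, and let $\mathfrak c$ be as in the proof of Theorem~\ref{th:main}. Then $\E|\mathfrak o-\mathfrak c|\le2\,\E\Delta(F)+\varsigma_n$. This is at most $\delta^2$ for a suitable $k$ and all large $n$.

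Now average over the appended polynomials, which cannot increase the expected norm. By the Kac--Rice formula on $\mathcal V$ \cite[Chapter 6]{AW} and orthogonal invariance, the average of $\mathfrak c$ is a constant multiple of the volume of $\mathcal V$. Item {\bf i} follows from Markov's inequality and \eqref{eq:norm}. For {\bf ii}, restrict both measures to the solution set, divide by $s$, and apply \eqref{eq:norm} again.
\end{proof}

\section{Final remarks}\label{sec:fin}
We have made no attempt to optimize the exponents, and the algorithm is not meant for practical use as it stands. The annealing part has a cost of fixed polynomial order. The dependence of the exponent on the accuracy comes only from the rejection step for the last $k$ equations. We do not know whether the real zeros can be sampled in time polynomial in both $n$ and $1/\delta$.

Theorem~\ref{th:main} allows a small probability of failure and requires comparable degrees. It does not bound the average time of an algorithm that is correct on every input. Theorem~\ref{th:cone} is useful when the conic constraints retain a fixed fraction of the zero set. When they retain an exponentially small fraction, the natural approach is to anneal $\operatorname{dist}(F(x),C)^2$ and to replace the matrix $M$ by a regularization of Robinson's step. The planted residual is then no longer Gaussian, and we leave this case open.

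\begin{thebibliography}{99}
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
\bibitem{Ba38} S. Banach, \"Uber homogene Polynome in $(L^2)$, \emph{Studia Math.} 7 (1938), 36--44.
\bibitem{BP09} C. Beltr\'an and L. M. Pardo, Smale's 17th problem: average polynomial time to compute affine and projective solutions, \emph{J. Amer. Math. Soc.} 22 (2009), 363--385.
\bibitem{BP11} C. Beltr\'an and L. M. Pardo, Fast linear homotopy to find approximate zeros of polynomial systems, \emph{Found. Comput. Math.} 11 (2011), 95--129.
\bibitem{BCSS} L. Blum, F. Cucker, M. Shub and S. Smale, \emph{Complexity and Real Computation}, Springer, 1998.
\bibitem{BM20} P. Breiding and O. Marigliano, Random points on an algebraic manifold, \emph{SIAM J. Math. Data Sci.} 2 (2020), 683--704.
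\bibitem{BC11} P. B\"urgisser and F. Cucker, On a problem posed by Steve Smale, \emph{Ann. of Math.} 174 (2011), 1785--1836.
\bibitem{CKMW08} F. Cucker, T. Krick, G. Malajovich and M. Wschebor, A numerical algorithm for zero counting I: complexity and accuracy, \emph{J. Complexity} 24 (2008), 582--605.
\bibitem{F14} O. P. Ferreira, A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition, arXiv:1403.2462, 2014.
\bibitem{FS15} O. P. Ferreira and G. N. Silva, Inexact Newton's method to nonlinear functions with values in a cone, arXiv:1510.01947, 2015.
\bibitem{HMRW} B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu, Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses, arXiv:2411.09075, 2024.
\bibitem{KLO} T. Komorowski, C. Landim and S. Olla, \emph{Fluctuations in Markov Processes}, Springer, 2012.
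\bibitem{La17} P. Lairez, A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time, \emph{Found. Comput. Math.} 17 (2017), 1265--1292.
\bibitem{LN12} C. Li and K. F. Ng, Convergence analysis of the Gauss--Newton method for convex inclusion and convex-composite optimization problems, \emph{J. Math. Anal. Appl.} 389 (2012), 469--485.
\bibitem{MS23} A. Montanari and E. Subag, Solving systems of random equations via first and second-order optimization algorithms, arXiv:2306.13326, 2023.
\bibitem{MS24} A. Montanari and E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735, 2024.
\bibitem{MS26} A. Montanari and E. Subag, Tight Lipschitz hardness for solving random polynomial equations, arXiv:2611.28390, 2026.
\bibitem{R72} S. M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, \emph{Numer. Math.} 19 (1972), 341--347.
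\bibitem{SS93} M. Shub and S. Smale, Complexity of B\'ezout's theorem II: volumes and probabilities, in \emph{Computational Algebraic Geometry}, Birkh\"auser, 1993, 267--285.
\bibitem{S86} S. Smale, Newton's method estimates from data at one point, in \emph{The Merging of Disciplines}, Springer, 1986, 185--196.
\bibitem{S98} S. Smale, Mathematical problems for the next century, \emph{Math. Intelligencer} 20 (1998), 7--15.
\bibitem{Su23} E. Subag, Concentration for the zero set of large random polynomial systems, arXiv:2303.11924, 2023.
\bibitem{Su26} E. Subag, Geometry of spherical spin glasses, arXiv:2601.15966, 2026.
\bibitem{W05} M. Wschebor, On the Kostlan--Shub--Smale model for random polynomial systems. Variance of the number of roots, \emph{J. Complexity} 21 (2005), 773--789.
\end{thebibliography}

\end{document}
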